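\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stm}[1]{\medskip\noindent\textit{#1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf A Dimension-Free Cluster Significance Test for Sums of Independent Unimodal Variables, with Optimal Resolution $n^{-1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Helgeson and Bair judge putative clusters against reference data obtained by applying a matrix to independent unimodal features. Such data need not be log-concave, or even unimodal. We give a finite-sample test that is valid over this whole model, assuming only that spheres have probability zero. It allows any dimension, any matrix and any clustering algorithm, and needs no moment conditions. Count the observations that have at least a fraction of order $1/\log n$ of their $k$ Euclidean nearest neighbors in the other cluster. Once $k$ exceeds $\sqrt n$ by a power of $\log n$, with high probability every split of a null sample into two groups of size at least $k$ has at least $k^2/n$ such observations, up to logarithmic factors. The proof rests on a dimension-free isoperimetric inequality with a sharp exponent. Applied to all splits, the test detects clusters of any shape that are separated on neighborhoods of probability $n^{-1/2}$ times a power of $\log n$. Uniformly over dimensions, no valid test can improve the exponent $1/2$.
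\end{abstract}

\noindent{\it Keywords:} High-Dimensional Data; Isoperimetry; Minimax Testing; Nearest Neighbors; Statistical Significance; Unimodality

\section{Introduction}

A clustering algorithm returns groups whether or not the population has any. To call the groups significant, one must say what a population without groups looks like, and then bound how clustered a sample from it can appear. A Gaussian null hypothesis makes the second task tractable, but skewness or heavy tails are then enough to falsify it.

Helgeson and Bair (2016) proposed a much more flexible description. They draw independent features from unimodal kernel density estimates and multiply by a Cholesky factor. The model behind this construction consists of all linear images of independent unimodal variables. It contains the Gaussian laws, independent $t$ features, and factor and independent component models with unimodal sources. Their test is calibrated by simulating one fitted member of the model, and their analysis of its null behavior concerns Gaussian data.

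Validity over the whole model cannot be deduced from the theory of log-concave laws. Theorem 1 of Helgeson and Bair asserts that the fitted features are strongly unimodal. By Ibragimov (1956) this means log-concave, and it fails in general: the kernel estimate $0.9N(0,1)+0.1N(3,1)$ is unimodal but not log-concave. Without log-concavity, a sum of independent unimodal variables can have several modes (Chung, 1953). The question is therefore how much clustering this model can produce by itself.

We answer it for nearest neighbor separation. Give each point the ball around it of probability $\delta$. For every division of the population into two parts of probability at least $\delta/2$, the points whose balls reach appreciably into the other part have probability at least $\delta^2$, up to logarithms. This holds in every dimension, for every law in the model that gives no mass to spheres. The exponent 2 cannot be improved, although the uniform distribution on an interval has exponent 1. We then pass to all splits of a sample at once, which gives a test that remains valid when the clusters are found and assessed on the same data.

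Section 2 describes the test, states four theorems and compares them with earlier work. Section 3 discusses limitations. The proofs are in the Appendix.

\section{Methods}

\subsection{The Development of the Boundary Count Test}

Let $X_1,\dots,X_n$, $n\ge3$, be independent observations from a law $P$ on $\R^p$. Distances are Euclidean. \emph{All laws are assumed to give probability zero to every sphere}, as any law with a density does. This excludes ties. The letters $c$ and $C$ denote positive absolute constants.

By Khinchin's theorem, a real variable is unimodal about zero, with an atom at zero allowed, exactly when it has the law of $UZ$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Hence any linear image of independent unimodal features has the form
\begin{equation}\label{model}
X=\mu+\sum_{j=1}^K U_jZ_j ,
\end{equation}
where the $U_j$ are uniform on $[0,1]$, the $Z_j$ are random vectors in $\R^p$, and all $2K$ of them are independent. In that case each $Z_j$ lies on a fixed line. We allow arbitrary $Z_j$, so that each summand is 1-unimodal in the sense of Olshen and Savage (1970). The hypotheses are

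\medskip
\hspace{1cm}$H_0$: $P$ is the law of a vector of the form (\ref{model}), for some $K$.

\hspace{1cm}$H_a$: $P$ has no such representation.
\medskip

Put $\gamma=1/(10^5\log n)$. Given a split of the sample into two groups, call an observation a \emph{boundary observation} if at least $\gamma k$ of its $k$ nearest neighbors belong to the other group. The \emph{boundary count} $BC_k$ is the number of these observations. Its critical value is
\[
R_k=\frac{k^2}{C_1\,n\,(\log n)^{C_1}},
\]
with $C_1$ the absolute constant of Theorem 3. The level $\alpha$ test is as follows.
\begin{enumerate}
\item Produce one or more candidate splits, by any method.
\item For each split, compute $BC_k$ for all $k$ such that both groups have at least $k$ members and $R_k\ge\log(n/\alpha)$.
\item Reject $H_0$ if $BC_k<R_k$ for one of these splits and values of $k$.
\end{enumerate}
No density or covariance matrix is estimated.

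\subsection{Hierarchical Clustering}

The error bound holds for all splits simultaneously. Every node of a dendrogram may therefore be compared with the rest of the sample, under any number of linkages, with no further correction for testing $H_0$. Step 1 may also use feature screening, provided that the neighbors in step 2 are computed from the original data.

\subsection{Theoretical Properties}

Fix $\delta\in(0,1/2]$. Let $N(x)$ be the smallest closed ball centered at $x$ with probability $\delta$. For a Borel set $S$, let $\phi_S(x)=P(N(x)\cap S)/\delta$. For $0<\varepsilon<1/2$ define
\begin{align*}
\partial_\varepsilon S&=\{x\in S:\phi_S(x)\le1-\varepsilon\}\cup\{x\notin S:\phi_S(x)\ge\varepsilon\},\\
W_\varepsilon S&=\{x:\varepsilon\le\phi_S(x)\le1-\varepsilon\}.
\end{align*}
The first set is the population version of the boundary observations. The second is a subset of the first, and consists of the points whose neighborhoods are mixed. The main result is an isoperimetric inequality for these sets.

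\stm{Theorem 1} There is an absolute constant $C_0$ with the following property. Let $P$ satisfy $H_0$, in any dimension, and let $\min\{P(S),P(S^c)\}\ge\delta/2$. Then
\[
P(\partial_{1/100}S)\ \ge\ \beta(\delta):=\frac{\delta^2}{C_0\{\log(2/\delta)\}^{C_0}} .
\]
More precisely, if $P(\partial_{1/100}S)\le\delta/8$, then $P(W_{1/100}S)\ge\beta(\delta)$.

\medskip
The exponent is sharp, even for linear images of scalar features and for a much smaller $\varepsilon$.

\stm{Theorem 2} Let $\delta$ be sufficiently small and put $\lambda=\log(1/\delta)$. In all sufficiently large dimensions, depending on $\delta$, there are a linear image $P$ of independent unimodal real variables and a set $S$ such that $\delta\le P(S)\le1/4$ and
\[
P(\partial_{\varepsilon}S)\le\delta^2\exp(C\lambda^{9/10})\qquad\text{for }\varepsilon=\lambda^{-2}.
\]

Next we pass to the sample. The split may depend on the data, and $p$ may be arbitrarily larger than $n$.

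\stm{Theorem 3} There is an absolute constant $C_1$ with the following property. Let $P$ satisfy $H_0$, and let $k<n$ satisfy $R_k\ge1$. With probability at least $1-e^{-R_k}$, every split of the sample into two groups of size at least $k$ has $BC_k\ge R_k$.

\medskip
On this event, the graph joining each observation to its $k$ nearest neighbors is connected, since each of its components has more than $k$ vertices.

To describe power, let $\mathcal A_n(\delta)$ consist of the laws $P$, in any dimension, for which some set $S$ satisfies
\[
\delta\le P(S)\le1-\delta\qquad\text{and}\qquad P(\partial_{\gamma/10}S)=0 .
\]
Nothing is assumed about the shape of $S$. We call $\delta$ the \emph{resolution}.

\stm{Theorem 4} Fix $\alpha\in(0,1)$ and $\eta>0$.
\begin{enumerate}
\item[(i)] For every $n$, every $p$ and every choice of candidate splits, the test has level $\alpha$ under $H_0$.
\item[(ii)] Let $Cn^{-1/2}(\log n)^C\le\delta_n\le1/2$. If all splits are candidates, the power tends to one uniformly over $\mathcal A_n(\delta_n)$.
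\item[(iii)] Let $\delta_n\le n^{-1/2-\eta}$. There are dimensions $p_n$ and laws $Q_n\in\mathcal A_n(\delta_n)$ on $\R^{p_n}$ against which every level $\alpha$ test of $H_0$ has power at most $\alpha+o(1)$.
\item[(iv)] Let $n^\eta\le k\le n^{1/2-\eta}$. There are laws satisfying $H_0$ under which, with probability tending to one, some split into groups of size at least $k$ has $BC_k=0$.
\end{enumerate}

\subsection{Existing Cluster Significance Testing Methods}

SigClust (Liu et al., 2008) has a Gaussian null hypothesis. Gaussian data are also assumed in recent selective tests for clusters (Chen and Gao, 2026). Dunn et al.\ (2021) give a finite-sample test of log-concavity, a property that laws of the form (\ref{model}) generally lack. Tibshirani et al.\ (2001) and Perez-Reche (2026) compare the data with a chosen reference distribution. Kolyvakis and Likas (2025) combine the dip statistic with random projections, motivated by Olshen--Savage unimodality.

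The statistic closest to ours is the in-group proportion of Kapp and Tibshirani (2007), which records how often an observation and its nearest neighbor share a cluster in a validation sample. The idea of validating clusters by neighbor agreement is thus not new. What we add is a calibration over the model (\ref{model}), with a matching lower bound. We know of no earlier result of this kind for that model.

Connectivity of nearest neighbor graphs was studied by Brito et al.\ (1997) and Balister et al.\ (2005) in fixed dimension. The cluster recovery theorem of Maier et al.\ (2009) needs $k$ of order $4^p\log n$ times a ratio of density bounds. Chaudhuri et al.\ (2014) reduce $4^p$ to $p$ by enlarging the neighborhoods by a factor $\sqrt2$. These conditions cannot be met when $p>n$. Theorem 3 uses more neighbors than these results do in low dimension, but it has no condition on $p$ or on the density.

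Our proofs use localization (Lov\'asz and Simonovits, 1993), polynomial anti-concentration (Carbery and Wright, 2001), an inequality of Talagrand (1995), and the tensorization method of Bobkov and Houdr\'e (1997). The proof of Theorem 3 borrows the ideas of sample compression (Littlestone and Warmuth, 1986) and of counting nearly minimal cuts (Karger, 1993).

\section{Discussion}

The null model of Helgeson and Bair can be tested without being fitted. It can imitate clusters at resolutions polynomially smaller than $n^{-1/2}$, and it cannot do so at resolutions that exceed $n^{-1/2}$ by a sufficient power of $\log n$.

The result is a statement about rates. We have not optimized or evaluated $C_0$ and $C_1$, so the critical value is not ready for use at moderate sample sizes, and we report no simulations. The power bound requires that a good split be among the candidates, and we do not give an efficient way to find one. The lower bound uses high dimension and one small cluster. Smaller $k$ may suffice in fixed dimension, for balanced splits, or for connectivity alone.

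\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\subsection*{A1. Proof of Theorem 1}

We choose two nearly closest centers whose balls lie almost entirely on opposite sides of the split. If the centers are very close, the probability of each ball lies in a thin shell. Anti-concentration then forces both sides of the split to be large, and a Cheeger inequality turns this into a large boundary.

Take $\mu=0$. Let $L\ge\log(100/\delta)$, and write $a\lesssim b$ for $a\le CL^Cb$. Put $Z=(Z_1,\dots,Z_K)$, let $P_Z$ be the law of $X$ given $Z$, and define
\[
M=\sum_jZ_jZ_j^T,\qquad m_Z=\tfrac12\sum_jZ_j,\qquad s(Z)=\|M\|_{\rm op}^{1/2}.
\]
Since $P$ has no atoms, $s(Z)>0$ almost surely. For a ball with center $x$ and radius $\rho$, put
\[
q(y)=\rho^2-|y-x|^2,\qquad
v(Z)=\bigl(|M^{1/2}(m_Z-x)|^2+\|M\|_F^2\bigr)^{1/4}\ge s(Z).
\]
We use four known results.
\begin{enumerate}
\item[(F1)] (Carbery and Wright, 2001.) A quadratic polynomial $f$ of a log-concave vector satisfies $\Pr(|f|\le a)\le Ca^{1/2}(\E f^2)^{-1/4}$.
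\item[(F2)] (Lov\'asz and Simonovits, 1993.) If two bounded lower semicontinuous functions have positive integrals over a convex body, then both have positive mean under some log-concave law on a segment in the body, possibly a point mass.
\item[(F3)] (Pinelis, 1994.) For Euclidean vectors $h_j$ and independent fair signs $\epsilon_j$, the probability that $|\sum\epsilon_jh_j|^2>a\sum|h_j|^2$ is at most $2e^{-a/2}$.
\item[(F4)] (Talagrand, 1995, Theorem 3.1.1.) Let $F$ be an event in a product space. With probability at least $1-2^{-i}\Pr(F)^{-2}$, there are two points of $F$ such that a random point agrees with one of them in all but at most $i$ coordinates.
\end{enumerate}

Let $H_j$ be independent positive semidefinite matrices with $\|H_j\|\le a$, in either the operator or the Frobenius norm. Both norms are monotone on such matrices, so (F4) gives
\begin{equation}\label{tal}
\Pr\bigl(\|\textstyle\sum H_j\|\le a\bigr)\ge e^{-L}
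\quad\Longrightarrow\quad
\Pr\bigl(\|\sum H_j\|>(i+2)a\bigr)\le e^{2L}2^{-i}.
\end{equation}
Expanding $q(X)$ in the centered variables $U_j-\frac12$ gives
\[
\Var(q(X)\mid Z)=\tfrac13\sum_j\ip{Z_j}{m_Z-x}^2+\tfrac1{180}\sum_j|Z_j|^4+\tfrac1{36}\sum_{i<j}\ip{Z_i}{Z_j}^2\ge\frac{v(Z)^4}{180}.
\]
Hence (F1) yields
\begin{equation}\label{cw}
P_Z(0\le q\le\ell^2)\le\min\{1,C\ell/v(Z)\}\le\min\{1,C\ell/s(Z)\}.
\end{equation}

In the first two lemmas, $A$ and $B$ are nonempty open sets at distance $w>0$, and $W=(A\cup B)^c$. Put
\begin{gather*}
\omega=P(W)+e^{-3L},\\
a(s)=\Pr(X\notin B,\ s(Z)\le s),\qquad b(s)=\Pr(X\notin A,\ s(Z)\le s).
\end{gather*}

\stm{Lemma 1} If $s\ge w$ and $\Pr(s(Z)\le s)\ge e^{-L}$, then $a(s)b(s)\lesssim\omega s/w$.

\stm{Proof} Let $F(U,Z)\in[0,1]$ be Lipschitz in $U$, and suppose it does not depend on $Z_j$ when $U_j=0$. With $I(z)=z(1-z)$, we claim that
\begin{equation}\label{bob}
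I(\E F)\le\E\sqrt{I(F)^2+4|\nabla_UF|^2}.
\end{equation}
For $K=1$, let $V=\int_0^1|\partial_uF|\,du$ and $\psi(z)=(1/16+4z^2)^{1/2}-1/4$. The function $\psi$ is convex and at least $\min(1,z^2)$. Comparing $F$ with its value at $U=0$, and using $I\le1/4$, we get
\[
\Var F\le\E\min(1,V^2)\le\E\psi(|\partial_uF|)\le\E\Bigl\{\sqrt{I(F)^2+4|\partial_uF|^2}-I(F)\Bigr\}.
\]
Since $\Var F=I(\E F)-\E I(F)$, this is (\ref{bob}). For larger $K$, apply the induction hypothesis to the average of $F$ over $(U_1,Z_1)$, then the case $K=1$, then Minkowski's inequality. This proves (\ref{bob}), and so $\Var F\le2\E|\nabla_UF|$.

Condition on $\mathcal C=\{\max_j|Z_j|\le s\}$. This preserves independence, and $\mathcal C$ contains $\{s(Z)\le s\}$. Take $F=\min\{1,\operatorname{dist}(X,A)/w\}$, for which $|\nabla_UF|\le1_W(X)s(Z)/w$. Then
\[
\Pr(X\in A,\mathcal C)\Pr(X\in B,\mathcal C)\le\frac2w\E[s(Z);\,X\in W,\ \mathcal C].
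\]
By (\ref{tal}) with $H_j=Z_jZ_j^T1\{|Z_j|\le s\}$, the values $s(Z)>C\sqrt L\,s$ contribute at most $se^{-3L}$ to the last expectation. So the right side is $\lesssim\omega s/w$. Finally, $a(s)b(s)$ exceeds the left side by at most $3P(W)$. \done

\stm{Lemma 2} For a shell $\Sigma=\{0<q<\ell^2\}$ and every $Z$,
\[
P_Z(A\cap\Sigma)\le\frac{4\ell}wP_Z(W)+2P_Z(\Sigma)P_Z(B^c).
\]

\stm{Proof} This is clear if $P_Z(B)\le1/2$. Suppose that $P_Z(B)>1/2$ and $P_Z(A\cap\Sigma)>(4\ell/w)P_Z(W)$. Apply (F2) on the cube $[0,1]^K$ and map to $\R^p$. We obtain a log-concave law $\nu$ on a segment that satisfies the same two strict inequalities. It charges both $A$ and $B$, so it has a density $g$ with respect to length.

A line meets $\Sigma$ in length at most $2\ell$. Thus some $y\in A$ has $g(y)\ge\nu(A\cap\Sigma)/(2\ell)$. By log-concavity, the tail of $\nu$ beyond a point $z$ is at most $g(z)/\max g$ times the tail beyond the mode on the same side. Hence $\nu(g<\frac12\max g)\le1/2$, and some $y'\in B$ has $g(y')\ge g(y)/2$. Between $y$ and $y'$ there is an interval of length $w$ in $W$, on which $g\ge g(y)/2$. So $\nu(W)\ge w\nu(A\cap\Sigma)/(4\ell)$, a contradiction. \done

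The third lemma says that if the ball is reached with small fluctuations on an event of probability $\delta/8$, then almost every observation comes close to the ball after a few summands are deleted.

\stm{Lemma 3} Let $e$ be a unit vector. Let $\mathcal E$ be an event of probability at least $\delta/8$ on which $v(Z)\le t$. There are a value $y_0$ taken by $X$ on $\mathcal E$ and an index set $J$, determined by $Z$, with the following property. With probability at least $1-\delta/100$, the vector $Y=\sum_{j\notin J}U_jZ_j$ satisfies
\[
|J|\le CL,\qquad|q(Y)-q(y_0)|\lesssim t^2,\qquad|\ip e{Y-y_0}|\lesssim t .
\]

\stm{Proof} Say that a bound holds \emph{typically} if, for suitable implied constants, it fails with probability at most $e^{-10L}$. Fewer than twenty such bounds are used.

\emph{First truncation.} Put $\bar Z_j=Z_j1\{|Z_j|\le t\}$, and define $\bar X$ and $\bar M$ from these vectors. On $\mathcal E$ we have $\|M\|_F\le t^2$, so nothing is truncated. Take three independent copies of $(U,Z)$, marked by superscripts $(0),(1),(2)$. Let $G=\bar M^{(0)}+\bar M^{(1)}+\bar M^{(2)}$ and $|h|_G=|G^{1/2}h|$. By (\ref{tal}), typically $\|G\|_F\lesssim t^2$.

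Exchanging the $j$th pairs of copies $a$ and $b$ preserves the joint law, $G$, the sum $\bar X^{(a)}+\bar X^{(b)}$ and the third copy. It changes the sign of the $j$th term of $\bar X^{(a)}-\bar X^{(b)}$. So for a matrix $\Lambda$ that is unchanged by these exchanges, (F3) shows that typically
\[
|\Lambda(\bar X^{(a)}-\bar X^{(b)})|^2\lesssim\operatorname{tr}(\Lambda G\Lambda^T).
\]
Take in turn $\Lambda=G^{1/2}$, $\Lambda=e^T$ and $\Lambda=(\bar X^{(1)}+\bar X^{(2)}-2\bar X^{(0)})^T$. Typically,
\begin{equation}\label{three}
\begin{gathered}
|\bar X^{(a)}-\bar X^{(b)}|_G\lesssim t^2\ \text{ for all }a,b,\qquad
|\ip e{\bar X^{(1)}-\bar X^{(2)}}|\lesssim t,\\
\bigl||\bar X^{(1)}-\bar X^{(0)}|^2-|\bar X^{(2)}-\bar X^{(0)}|^2\bigr|\lesssim t^2 .
\end{gathered}
\end{equation}
The variables $U_j-\frac12$ are symmetric, so (F3) also gives $|M^{1/2}(X-m_Z)|\lesssim\|M\|_F$ typically. On $\mathcal E$ this implies $|M^{1/2}(X-x)|\lesssim t^2$. Put $g=x-\bar X^{(0)}$. When these bounds hold and copy 1 is in $\mathcal E$, the first bound in (\ref{three}) gives
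\begin{equation}\label{tau}
\sum_j\ip g{Z_j^{(1)}}^2\le\tau^2
\end{equation}
for a deterministic $\tau\lesssim t^2$. By Fubini's theorem, fix copy 0 so that the conditional probability that any bound so far fails is at most $20e^{-10L}$. The vector $g$ is now fixed.

\emph{Second truncation.} Let $J=\{j:|Z_j|>t\text{ or }|\ip g{Z_j}|>\tau\}$. With probability at least $\delta/8-20e^{-10L}\ge e^{-L}$, copy 1 satisfies (\ref{tau}) and has $J=\emptyset$. The events $\{j\in J\}$ are independent, so their probabilities sum to at most $L$, and typically $|J|\le CL$. By (\ref{tal}), typically $\sum_{j\notin J}\ip g{Z_j}^2\lesssim\tau^2$. The exchange argument then shows that typically
\begin{equation}\label{lin}
|\ip g{Y^{(1)}-Y^{(2)}}|\lesssim t^2 .
\end{equation}

The vector $h=\bar X^{(2)}-Y^{(2)}$ is a sum of at most $CL$ terms $U_j^{(2)}\bar Z_j^{(2)}$. Hence $|h|\lesssim t$, and by the Cauchy--Schwarz inequality
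\[
|\ip h{\bar X^{(2)}-\bar X^{(0)}}|\lesssim|\bar X^{(2)}-\bar X^{(0)}|_G\lesssim t^2 .
\]
The last two bounds in (\ref{three}) therefore remain true with $Y^{(2)}$ in place of $\bar X^{(2)}$.

When all the bounds hold and copy 1 is in $\mathcal E$, we have $Y^{(1)}=\bar X^{(1)}=X^{(1)}$. Since $q(y)$ equals $2\ip gy-|y-\bar X^{(0)}|^2$ plus a constant, (\ref{three}) and (\ref{lin}) give
\[
|q(Y^{(2)})-q(X^{(1)})|\lesssim t^2,\qquad|\ip e{Y^{(2)}-X^{(1)}}|\lesssim t .
\]
Finally, fix copy 1 in $\mathcal E$ so that the conditional failure probability is at most $40e^{-10L}/\Pr(\mathcal E)\le\delta/100$, and take $y_0=X^{(1)}$. \done

\stm{Proof of Theorem 1} We may take $C_0\ge4$, so it suffices to prove the second assertion. Let $A=\{\phi_S>0.99\}$ and $B=\{\phi_S<0.01\}$, so that $W=W_{1/100}S$. The radius of $N(x)$ is 1-Lipschitz and spheres are null. Thus $\phi_S$ is continuous, and $A$ and $B$ are open. Apart from $\partial_{1/100}S$, they contain $S$ and $S^c$ respectively. In particular they are nonempty.

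\emph{Step 1: two crescents.} Take $x\in A$ and $x'\in B$, at distance $d$. Let their balls be $N=\{q\ge0\}$ and $N'=\{q'\ge0\}$, and put
\[
T=(N\setminus N')\cap A,\qquad T'=(N'\setminus N)\cap B .
\]
Then $P(N\cap N')\le\delta/50$, and each of $T,T'$ has probability at least $0.98\delta-\delta/8>0.85\delta$. We can write $q-q'=2d\,u$, where $u$ is affine with a unit gradient $e$. Thus
\begin{equation}\label{cres}
0\le q<2d\,u\ \text{ on }T,\qquad0\le q'<-2d\,u\ \text{ on }T'.
\end{equation}
A fixed ball of probability $1-\delta/4$ meets both $T$ and $T'$, so on that ball $|u|$ is at most its diameter. By (\ref{cres}), (\ref{cw}) and dominated convergence, $d$ cannot be arbitrarily small. Hence $w=\operatorname{dist}(A,B)>0$. From now on choose $x,x'$ with $d\le2w$.

Let $s_*$ be the least number such that both $\Pr(X\in T,s(Z)\le s_*)$ and $\Pr(X\in T',s(Z)\le s_*)$ are at least $\delta/4$. After exchanging $S$ and $S^c$ if necessary, $\Pr(X\in T',s(Z)<s_*)\le\delta/4$. With $v$ defined by the center $x$, let $t$ be the least number such that
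\[
\mathcal E=\{X\in T,\ s(Z)\le s_*,\ v(Z)\le t\}
\]
has probability at least $\delta/8$. These choices give
\begin{equation}\label{parts}
\begin{split}
\Pr(X\in T,\ s(Z)\le s_*,\ v(Z)\ge t)&\ge\delta/8,\\
\Pr(X\in T',\ s(Z)\ge s_*)&\ge0.6\,\delta .
\end{split}
\end{equation}

\emph{Step 2: the crescents are thin.} We show that there is a number $D$ such that
\begin{equation}\label{near}
w\le D\lesssim t+w,\qquad\Pr(X\in N\cup N',\ |u(X)|>D)\le\delta/20 .
\end{equation}
Apply Lemma 3 to $\mathcal E$ and $e$. Since $y_0\in T$, we have $q(y_0)\ge0$ and $\kappa:=u(y_0)>0$. There are $t_1\lesssim t$ and $1\le j_0\le CL$ such that, on an event $\mathcal G$ of probability at least $1-\delta/100$,
\[
|J|\le j_0,\qquad q(Y)\ge-t_1^2,\qquad|u(Y)-\kappa|\le t_1 .
\]

Put $\theta=1/(2j_0)$ and $X_\theta=(1-\theta)X+\theta Y$. This multiplies $U_j$ by $1-\theta$ for each $j\in J$. Since $J$ depends only on $Z$ and $(1-\theta)^{j_0}\ge1/2$, a change of variables gives
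\begin{equation}\label{dom}
\Pr(X_\theta\in N\cap N',\ \mathcal G)\le2P(N\cap N')\le\delta/25 .
\end{equation}
With $\Delta=|X-Y|$, we have the identity
\[
q(X_\theta)=(1-\theta)q(X)+\theta q(Y)+\theta(1-\theta)\Delta^2,
\]
and the same identity holds for $q'$. On $\mathcal G$, both $|u(X)|$ and $|u(Y)|$ are at most $\kappa+t_1+\Delta$. If also $X\in N\cup N'$, it follows that
\[
\min\{q(X_\theta),q'(X_\theta)\}\ge\tfrac12\theta\Delta^2-t_1^2-2d(\kappa+t_1+\Delta).
\]
Put $D_0=20(t_1+d)/\theta$. The right side is positive when $\Delta\ge\max(\kappa/2,D_0)$. So (\ref{dom}) gives
\[
\Pr\bigl(X\in N\cup N',\ \mathcal G,\ \Delta\ge\max(\kappa/2,D_0)\bigr)\le\delta/25 .
\]
On $\mathcal G\cap\{X\in T'\}$ we have $u(X)<0$, and hence $\Delta\ge\kappa-t_1$. This event has probability greater than $\delta/25$, which forces $\kappa<2D_0$. Therefore (\ref{near}) holds with $D=4D_0$.

\emph{Step 3: the first crescent.} Put $\ell=2\sqrt{wD}$ and $r=w/\ell=\ell/(4D)$. By (\ref{cres}) and (\ref{near}), apart from probability $\delta/20$, the set $T$ lies in the shell $\{0<q<\ell^2\}$ and $T'$ lies in $\{0<q'<\ell^2\}$. Moreover
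\[
\min(1,C\ell/t)\lesssim r .
\]
Indeed, if $t\ge w$ then $D\lesssim t$, and if $t<w$ then $r\gtrsim1$.

The first line of (\ref{parts}) and (\ref{cw}) now give $\delta\lesssim r$. Integrating Lemma 2 over $\{s(Z)\le s_*,\,v(Z)\ge t\}$ gives in addition
\[
\delta\lesssim\omega/r+r\,a(s_*).
\]
If the first term is the larger, then $\omega\gtrsim\delta r\gtrsim\delta^2$. Otherwise
\begin{equation}\label{gain}
r\,a(s_*)\gtrsim\delta .
\end{equation}

\emph{Step 4: the second crescent.} Assume (\ref{gain}), and put $s_0=\max(s_*,\ell)$. Use the second line of (\ref{parts}), the bound (\ref{cw}), and Lemma 2 with $A$ and $B$ exchanged:
\begin{align*}
\frac\delta2&\le\frac{4\omega}r+2\E\bigl[\min\{1,C\ell/s(Z)\};\ X\notin A,\ s(Z)\ge s_*\bigr]\\
&\le\frac{4\omega}r+\sum_{i\ge0}\frac{C\ell}{2^is_0}\,b(2^{i+1}s_0).
\end{align*}
Since $b\le1$, the terms with $i>CL$ sum to at most $\delta/4$. By Lemma 1, the monotonicity of $a$, and (\ref{gain}), each remaining term is
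\[
\lesssim\frac{\omega}{r\,a(s_*)}\lesssim\frac\omega\delta .
\]
Also $\omega/r\lesssim\omega/\delta$. So again $\omega\gtrsim\delta^2$.

We have shown that $P(W)+e^{-3L}\ge c\delta^2L^{-C}$ for every $L\ge\log(100/\delta)$. Take $L=\log(C'/\delta)$, where $C'$ is so large that $e^{-3L}$ is at most half of the right side. \done

\subsection*{A2. Proof of Theorem 2}

The example has an atom at the origin of a plane and a long strip passing close to it. Independent Gaussian features are then added, so that a larger group can win neighbors from a nearer one.

\emph{Construction.} Let $\Phi$ be the standard normal distribution function. Choose an integer $m$ and $b\in[m^{1/4},2m^{1/4}]$ such that $4^{-m}\Phi(-b)=2\delta$. This is possible for small $\delta$, because the ranges for consecutive large $m$ overlap. Then $m$ is of order $\lambda$, and $\pi_0:=4^{-m}\le\delta e^{3\sqrt m}$.

Let $V_1,V_2$ be independent sums of $m$ independent variables, each of which is zero with probability $1/2$ and otherwise uniform on $[0,1]$. For $s\ge1$ put
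\[
Y=(Y_1,Y_2)=\bigl(s(V_1-V_2),\,V_1+V_2\bigr),\qquad X=(Y,G).
\]
Here $G\sim N(0,\tau^2I_{p-2})$ is independent of $Y$, and $6(p-2)\tau^4=m^4$. This is a linear image of independent unimodal variables, and it gives no mass to spheres. Let $S=\{Y=0\}$, which has probability $\pi_0\in[\delta,1/4]$.

Let $p\to\infty$ with $\delta$ fixed. For $g$ outside a set of vanishing probability, the distribution function of $(|g-G|^2-\E|g-G|^2)/m^2$ tends uniformly to $\Phi$. The balls centered at $(y,g)$ can thus be indexed by $r\in\R$ so that their masses in $S$ and $S^c$ tend, uniformly in $y$ and $r$, to
\[
\pi_0\Phi(r)\qquad\text{and}\qquad
H(y,r)=\E\Bigl[\Phi\Bigl(r+\frac{2\ip yY-|Y|^2}{m^2}\Bigr);\ Y\ne0\Bigr].
\]
The comparisons below have slack that does not depend on $p$, so we may work with these limits.

\emph{Two estimates.} For $a,h>0$,
\begin{equation}\label{up}
\Pr(Y\ne0,\ |Y_1|\le a,\ Y_2\le h)\le\frac{4ma}s\min\bigl\{1,\,2\pi_0e^{3\sqrt{mh}}\bigr\}.
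\end{equation}
To see this, take a union bound over the index of a nonzero summand and condition on the other $2m-1$ summands. The chosen summand must fall in an interval of length $2a/s$, and the others must sum to at most $h$. The latter event has probability at most $e^{\theta h}\{(1+1/\theta)/2\}^{2m-1}$ for every $\theta>0$. Take $\theta=\sqrt{m/h}$.

In the other direction, divide $(0,m]$ into $\lceil ms\rceil$ equal intervals. By the Cauchy--Schwarz inequality, $V_1$ and $V_2$ fall in the same interval with probability at least $1/(8ms)$. Then $|Y|^2\le5m^2$, so for large $m$
\begin{equation}\label{low}
H(0,-b)\ge\frac{\Phi(-b-5)}{8ms}\ge\frac{e^{-3\sqrt m}}s .
\end{equation}
Now $H(0,-b)$ is continuous in $s$, exceeds $\delta$ at $s=1$, and tends to zero as $s\to\infty$. Choose $s$ so that $H(0,-b)=m^{-3}\delta$. By (\ref{low}), $1/s\le\delta e^{3\sqrt m}$.

\emph{Points of $S$.} For $y=0$, the ball with index $-b$ has mass at least $2\delta$, so it contains $N(x)$. Its mass in $S^c$ is $m^{-3}\delta=o(\varepsilon\delta)$. These points are not in $\partial_\varepsilon S$.

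\emph{Points of $S^c$.} Consider the three events
\[
\{|Y_1|>m^2\},\qquad\{|Y_1|\le e^{-4\sqrt m}\},\qquad\{|Y_1|\le m^2,\ Y_2\le m/100\}.
\]
Each contributes a vanishing fraction of $H(0,-b)$. For the first, the integrand is at most $\Phi(-m^2)$. For the other two, compare (\ref{up}) with (\ref{low}). By symmetry, at least a quarter of $H(0,-b)$ comes from values with $Y_2>m/100$, $|Y_1|>e^{-4\sqrt m}$ and any prescribed sign of $Y_1$.

Put $\kappa=m^{-1/5}$. Suppose that $y_2\ge0$, and that $y_2\ge100m^{4/5}$ or $|y_1|\ge m^2e^{4\sqrt m}$. Prescribing the sign of $y_1$, we have $\ip yY\ge\kappa m^2$ for the values just described. Since $(\log\Phi)'(r)\ge|r|$ for $r<0$,
\[
H(y,-b-\kappa)\ge\tfrac14e^{\kappa(b-\kappa)}m^{-3}\delta\ge2\delta,\qquad
\pi_0\Phi(-b-\kappa)\le2\delta e^{-\kappa b}=o(\varepsilon\delta).
\]
Here we used $\kappa b\ge m^{1/20}$. So these points are not in $\partial_\varepsilon S$ either.

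By (\ref{up}), the remaining points of $S^c$ have probability at most
\[
8m^3e^{4\sqrt m+30m^{9/10}}\,\pi_0/s\le\delta^2\exp(C\lambda^{9/10}).
\]
The exceptional values of $g$ add at most $\delta^2$ when $p$ is large. \done

\subsection*{A3. Proof of Theorem 3}

Put $\delta=k/(2n)$, $\beta_0=\beta(\delta)$ and $\varepsilon=1/(100\log_2n)$, so that $\gamma\le\varepsilon/100$. By taking $C_1$ large, we may assume that $n\beta_0$, $k^2/n$ and $\varepsilon k$ all exceed any fixed multiple of $R_k(\log n)^3$. We first control population sets with small boundary, and then approximate a sample split by such a set.

\emph{Step 1: there are few sets with small boundary.} Let $\mathcal F$ consist of the Borel sets $S$ with
\[
\min\{P(S),P(S^c)\}\ge\delta/2,\qquad P(\partial_\varepsilon S)\le\varepsilon\delta/8 .
\]
By Theorem 1, each belongs to one of the classes
\[
\mathcal F_\beta=\{S\in\mathcal F:\beta/2<P(W_\varepsilon S)\le\beta\},\qquad\beta=2^i\beta_0\le\delta,\quad i\ge0 .
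\]
Give $S$ the partial label function that is 1 where $\phi_S>1-\varepsilon$, is 0 where $\phi_S<\varepsilon$, and is undefined elsewhere. Points are \emph{shattered} by a class if each of their binary labelings is realized in the class.

Suppose that $\mathcal F_\beta$ shatters $2^m$ points, where $1\le m\le\log_2n$. Index the points by $\{0,1\}^m$, and choose $S_1,\dots,S_m\in\mathcal F_\beta$ realizing the $m$ coordinates. These sets cut $\R^p$ into $2^m$ cells. Each cell contains at least $0.99$ of the mass of the ball around the corresponding point, so its probability is at least $\delta/2$. Since $m\varepsilon\le1/100$, each cell $F$ satisfies
\[
\partial_{1/100}F\subset\bigcup_i\partial_\varepsilon S_i,\qquad W_{1/100}F\subset\bigcup_iW_\varepsilon S_i .
\]
Theorem 1 therefore gives $P(W_{1/100}F)\ge\beta_0$. A point lies in $W_{1/100}F$ for at most 100 cells. Hence $2^m\beta_0\le100m\beta$. Among any $n$ points, then, $\mathcal F_\beta$ shatters at most $d=200(\beta/\beta_0)\log_2n$.

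We use the following theorem of Alon et al.\ (2021). If a class of partial label functions on $n$ points shatters at most $d\ge1$ of them, then some family of at most $\exp\{Cd(\log n)^2\}$ binary functions contains an extension of every member of the class.

Call $S,S'\in\mathcal F$ \emph{far} if $P(S\triangle S')>\delta/2$. At any point of $S\triangle S'$ outside both boundaries, the two labels are defined and different. For far sets, such points have probability at least $\delta/4$.

Suppose that $\mathcal F_\beta$ contained $\lceil e^{n\beta/100}\rceil$ pairwise far sets. By a union bound, some $n$ points would distinguish every pair. The sets would need distinct extensions on these points, and so
\[
n\beta/100\le C(\beta/\beta_0)(\log n)^3 .
\]
This contradicts our assumption on $n\beta_0$. Thus a maximal pairwise far family in $\mathcal F_\beta$ has at most $e^{n\beta/100}$ members. Fix one such family for each $\beta$.

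If $S,S'\in\mathcal F$ are not far, their labels cannot be defined and different anywhere, since this would give $P(S\triangle S')\ge(1-2\varepsilon)\delta$. Hence $S\triangle S'$ lies in the union of the two boundaries. It follows that $|\phi_S-\phi_{S'}|\le\varepsilon/4$, and so $W_\varepsilon S'\subset W_{\varepsilon/2}S$.

For $S'$ in the family chosen for $\beta$, the probability that fewer than $n\beta/4$ observations fall in $W_\varepsilon S'$ is at most $e^{-n\beta/16}$. Summing over $S'$ and $\beta$, we find that, except with probability $Ce^{-n\beta_0/20}$,
\begin{equation}\label{net}
\#\{i:X_i\in W_{\varepsilon/2}S\}\ge n\beta_0/4\qquad\text{for every }S\in\mathcal F .
\end{equation}

\emph{Step 2: majority rules.} Except with probability $2ne^{-ck}$, each $N(X_i)$ contains between $k/4$ and $k$ other observations. They are then among the $k$ nearest neighbors of $X_i$.

Let $n_0=\lceil C(n/k)\log n\rceil$. A list of $n_0$ indices, with a binary label for each, defines a set $S$: it consists of those $x$ for which more of the listed observations in $N(x)$ have label 1 than label 0. There are at most $(2n)^{n_0}$ such rules. For a fixed rule, let $F$ be one of
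\[
S,\quad S^c,\quad\partial_{\varepsilon/2}S,\quad N(X_i)\cap S,\quad N(X_i)\setminus S .
\]
All but at most $n_0+1$ observations are independent of $F$. Chernoff's inequality shows that, except with probability $2e^{-c\varepsilon k}$, the number $\#F$ of observations in $F$ satisfies
\begin{equation}\label{count}
\tfrac12nP(F)-\frac{\varepsilon k}{1000}\le\#F\le2nP(F)+\frac{\varepsilon k}{1000}.
\end{equation}
Our assumption on $k^2/n$ makes $n_0\log(2n)$ an arbitrarily small multiple of $\varepsilon k$. So (\ref{count}) holds for all rules and all these sets, except with probability $e^{-c\varepsilon k}$. The exceptional probabilities in Steps 1 and 2 total at most $e^{-R_k}$.

\emph{Step 3: conclusion.} Outside these exceptional events, suppose that a split into groups of size at least $k$ has $BC_k<R_k$. Draw $n_0$ indices uniformly at random, and label them by the split. If $X_i$ is not a boundary observation, a draw lands in $N(X_i)$ with the label of $X_i$ with probability at least $k/(5n)$. It lands there with the other label with probability at most $\gamma k/n$. By Chernoff's inequality and a union bound, some list gives a rule $S$ that agrees with the split at every non-boundary observation.

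Each of $S$ and $S^c$ contains at least $k-R_k$ observations, so by (\ref{count}) each has probability at least $\delta/2$. For a non-boundary $X_i$, at most $\gamma k+R_k\le\varepsilon k/50$ observations in $N(X_i)$ lie on the other side of $S$. By (\ref{count}), that part of $N(X_i)$ has probability less than $\varepsilon\delta/2$. Thus $X_i\notin\partial_{\varepsilon/2}S$.

Fewer than $R_k$ observations therefore lie in $\partial_{\varepsilon/2}S$. One more use of (\ref{count}) gives $P(\partial_{\varepsilon/2}S)\le\varepsilon\delta/8$, so $S\in\mathcal F$. But $W_{\varepsilon/2}S\subset\partial_{\varepsilon/2}S$ and $n\beta_0/4\ge R_k$. This contradicts (\ref{net}). \done

\subsection*{A4. Proof of Theorem 4}

(i) Fewer than $n$ values of $k$ are used. By Theorem 3, each causes a false rejection with probability at most $\alpha/n$.

(ii) Let $P\in\mathcal A_n(\delta)$, with associated set $S$, and take $k=\lfloor n\delta/2\rfloor$. By Chernoff's inequality, the following hold except with probability $Cne^{-c\gamma k}$:
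\begin{itemize}
\item both $S$ and $S^c$ contain at least $k$ observations;
\item every $N(X_i)$ contains at least $k$ other observations;
\item fewer than $\gamma k$ of these are on the side opposite to $X_i$.
\end{itemize}
The split induced by $S$ then has $BC_k=0$. For $\delta=\delta_n$ and large $n$, we have $R_k\ge\log(n/\alpha)$, and the exceptional probability tends to zero.

(iii) Take $P_n$ and $S$ from Theorem 2 at resolution $2\delta_n$, with $\varepsilon=\{\log(1/(2\delta_n))\}^{-2}$. The boundary $\partial_\varepsilon S$ has probability $b_n\le\delta_n^{2-o(1)}=o(1/n)$. Let $Q_n$ be $P_n$ conditioned on the complement of this boundary.

For large $n$, both $S$ and $S^c$ have $Q_n$-probability at least $\delta_n$. At each center, the ball of $Q_n$-probability $\delta_n$ lies inside the ball of $P_n$-probability $2\delta_n$. For $Q_n$-almost every center, its mass on the opposite side is therefore at most $2\varepsilon\delta_n/(1-b_n)<\gamma\delta_n/10$. Hence $Q_n\in\mathcal A_n(\delta_n)$. The total variation distance between samples of size $n$ from $P_n$ and $Q_n$ is at most $nb_n\to0$.

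(iv) Use the construction in (iii) with $\delta_n=2k/n$. By the argument in (ii), a sample from $Q_n$ has the required split with probability tending to one. The same holds for $P_n$, by the total variation bound. \done

\end{document}
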